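# Competitive Online Factoring for Belief-Network Queries of Bounded Width and Degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factoring each query afresh lets an inference algorithm exploit the evidence, but it can make cached results useless. We treat this conflict as an online optimization problem. Suppose that every query has at most $n$ factors and admits a factoring of dimensionality at most $k$, and that every variable has at most $d$ values and occurs in at most $\Delta$ factors of a query. We give a randomized rule that looks only at the current query and factors it with dimensionality at most $3k$. With an unlimited cache, its expected number of multiplications on any fixed sequence of queries is within a factor $2^{O(k)}d^{3k}\Delta^2\log n$ of the best computation that knows the whole sequence. Finding the factorings takes polynomial time for fixed $k$ and $\Delta$, and is not included in this cost. We also prove that dimensionality below $3k-3$ can force a nearly $\sqrt n$-fold increase in the number of steps, even offline. For rules that look only at the current query, we prove lower bounds of $\Omega(d^{3k-4}\log n)$ and $\Omega(\Delta)$ on the ratio.

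KEYWORDS: ***belief network, optimal factoring, caching, competitive analysis, treewidth, locally consistent parsing***

## 1. SEQUENCES OF QUERIES IN BELIEF NETWORKS

A query in a belief network is answered by multiplying the relevant distributions and summing out the variables that were not asked for. Li and D'Ambrosio [13] identified the order of these operations, the *factoring*, as the object to be optimized.

A network is rarely asked only one question, and Sections 4.2 and 4.3.2 of [13] describe the resulting dilemma. A *static* factoring is fixed for the whole network. Its intermediate results are easy to reuse, but it may be very poor for a particular query. A *dynamic* factoring is chosen after the irrelevant and observed variables have been removed. It may be much cheaper, but two queries with a large common part may factor that part differently and share nothing. The evidence in [13] on this tradeoff was experimental.

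Later work treats restricted forms of reuse. Darwiche [8] reconfigures a join tree from query to query. Delcher et al. [9] process a change of evidence in a tree in logarithmic time, and Acar et al. [1] extend this to multiply connected networks, given a suitable spanning tree. Korhonen [11] maintains a tree decomposition of width at most $9w+8$ for a graph of treewidth $w$, in amortized time $2^{O(w)}\log n$ per edge update. Aslay et al. [2] select tables to precompute for a fixed elimination order. None of these results compares the cost of a sequence of queries with the least possible cost of that sequence. A bound for local changes does not give such a comparison, because a query can be far from every earlier query and still be assembled cheaply from parts of several.

We give such a comparison, to our knowledge the first. Our benchmark is the best *schedule*, which knows all queries in advance and may share any intermediate result. With the parameters of the abstract, the results are as follows.

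1. There is a randomized factoring rule of dimensionality at most $3k$ whose expected cost is at most $2^{O(k)}d^{3k}\Delta^2\log n$ times that of the best schedule (Theorems 1 and 3). Only the individual queries need small width. The network may have any treewidth.
2. The coefficient 3 is the exact price of reuse. On some sequences our rule takes $2^{O(k)}\log n$ steps per query, while every schedule of dimensionality below $3k-3$ takes $\Omega(\sqrt n/k^2)$ (Theorem 4).
3. Among rules that look only at the current query, the factor $\log n$, the exponent of $d$ up to an additive constant, and a polynomial dependence on $\Delta$ are all necessary (Theorem 5). For fixed $k\ge2$, $d$ and $\Delta\ge k+1$, their optimal ratio is therefore $\Theta(\log n)$.

The rule factors any subnetwork common to two queries in almost the same way, whatever surrounds it. For strings, this property is known as locally consistent parsing [15]. Our comparison with the best schedule adapts the charging argument of grammar compression [5, 16], which has been extended to trees [10].

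Several other tools are borrowed. The random order and its analysis follow treaps [17]. Safe groups are a three-way form of the well-linked sets that Korhonen uses to build decompositions [11, 12]. We also use important separators [6, 14] and protrusion decompositions [3]. The factor 3 is familiar from the balancing of a single tree decomposition [4]. The new ingredient is a local test, based on *cores*, that decides when part of a query may be combined.

## 2. THE ONLINE FACTORING PROBLEM

### 2.1. An Example

Consider a chain $x_1\to\cdots\to x_N$ in which each node has an observed child, and ask for the probability of the evidence. A sweep from left to right takes about $2N$ steps of dimension 2. If the observation at $x_1$ now changes, almost every table of the sweep becomes useless. A sweep from right to left would have needed only one new step, but it fails in the same way when $x_N$ changes.

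A balanced factoring needs $O(\log N)$ new steps for any one change, and has dimension 3. This remedy requires one tree that serves all queries. When the queries have different graphs and their union has large treewidth, no such tree is available.

### 2.2. The Online-Factoring Problem

A *factor* is a named table over a nonempty set of variables, its *scope*. Each variable has between 2 and $d$ values. We write $V(X)$ for the union of the scopes of a set $X$ of factors.

**DEFINITION 2.1 (Query)** *A query is a pair $(A,Q)$, where $A$ is a set of at least two factors and $Q\subseteq V(A)$. Let $q$ be a dummy factor with scope $Q$, and let $A^+=A\cup\{q\}$. Define:*

1. *the graph $G$ on $V(A)$, in which two variables are adjacent if they share a scope in $A^+$; we require $G$ to be connected;*
2. *the degree, the largest number of members of $A^+$ that contain one variable;*
3. *the boundary $\partial X=V(X)\cap V(A^+\setminus X)$ of $X\subseteq A^+$, and $\lambda(X)=|\partial X|$.*

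The function $\lambda$ is unchanged by complementation and satisfies

$$\lambda(X\cup X')+\lambda(X\cap X')\le\lambda(X)+\lambda(X'),\tag{1}$$

$$\lambda(X\setminus X')+\lambda(X'\setminus X)\le\lambda(X)+\lambda(X').\tag{2}$$

Both inequalities can be checked one variable at a time.

**DEFINITION 2.2 (Schedule)** *The table $(X,Y)$ is the product of the factors in $X$, summed over $V(X)\setminus Y$. Initially, each factor is available as a table over its scope. A step takes available tables $(X_1,Y_1)$ and $(X_2,Y_2)$ with*

$$X_1\cap X_2=\emptyset,\qquad V(X_1)\cap V(X_2)\subseteq Y_1\cap Y_2,$$

*and produces $(X_1\cup X_2,Y)$ for some $Y\subseteq Y_1\cup Y_2$. The second operand may be omitted. The dimension of the step is $|Y_1\cup Y_2|$, and its cost is the number of joint values of $Y_1\cup Y_2$. A schedule for a sequence of queries is a sequence of steps that produces the table $(A,Q)$ for each query. OPT is the least total cost of a schedule.*

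We may assume that a schedule produces each table at most once. Tracing back from an answer then gives a tree, its *derivation*. A variable that has been summed out cannot occur in a later operand of the derivation. Hence

$$\partial X\subseteq Y\quad\text{for every table }(X,Y)\text{ in the derivation of }(A,Q).\tag{3}$$

A *factoring* is a binary tree whose leaves are the factors of $A$. At the inner node with leaf set $X$, it computes $(X,\partial X)$. Its *dimensionality* is the largest dimension of its steps. The *width* of a query is the least dimensionality of its factorings.

**DEFINITION 2.3 (Online factoring)** *A memoryless rule chooses a factoring as a function of the current query and a random seed, which is drawn once. A step is executed only if its result is not in the cache, and all results are kept. The competitive ratio of the rule is the supremum of its expected cost divided by OPT, over sequences fixed independently of the seed.*

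### 2.3. Mapping between Online Factoring and Probabilistic Inference

For a query $p(Q\mid e)$, we remove the irrelevant nodes and instantiate the observed variables. Each remaining conditional distribution, together with the observed values in its family, is a factor. Components of $G$ that contain no target contribute only a constant, which normalization removes. Thus connectivity is no restriction for these queries.

For a single query, our factorings and their costs are those of [13]. Variable elimination, division-free join-tree propagation and set factoring with a cache all produce schedules. Tables are shared by name, so accidental numerical equalities are not exploited.

### 2.4. Some Results on Combining Factors

Fix a query of width at most $k$. At each stage of a factoring, $A$ is partitioned into *pieces*, initially single factors. We regard $q$ as one more piece, which is never merged. A *group* is a union of pieces other than $q$.

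A group $Z$ is *safe* if, whenever its pieces are divided into three possibly empty classes, some class $Z_i$ has $\lambda(Z_i)\ge\lambda(Z)$. It is *narrow* if it can be assembled from its pieces by a binary tree in which every node has $\lambda\le2k$.

Assembling a narrow group takes steps of dimension at most $3k$. If one operand is a single factor, the dimension is at most $k+2k$. Otherwise, each variable of $\partial Z_1\cup\partial Z_2$ lies in at least two of $\partial Z_1$, $\partial Z_2$ and $\partial(Z_1\cup Z_2)$, so there are at most $6k/2$ such variables.

A *layout* is a tree of maximum degree 3 with the following properties. Each piece is placed at its own node of degree at most 2, and $q$ is at a leaf. Deleting any edge leaves two *sides*, and the union of the pieces on a side has $\lambda\le k$. We identify a set of nodes with the union of its pieces. A factoring of dimensionality at most $k$, with $q$ attached to its root, is a layout of the initial pieces. Layouts are used only in the analysis.

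**LEMMA 1** *If the pieces have a layout, they still have one after a safe group $Z$ is merged into one piece.*

*Proof* Call a side $S$ *light* if $\lambda(Z\setminus S)\ge\lambda(Z)$, and *heavy* otherwise. By (2), a light side has $\lambda(S\setminus Z)\le k$. It suffices to place $Z$ so that every side not containing it comes from a light side.

Any two heavy sides share a node. Otherwise $W_1=Z\setminus S_1$ and $W_2=Z\setminus S_2$ cover $Z$, and both have $\lambda<\lambda(Z)$. By (2), one of their differences, say $W_1\setminus W_2$, also has $\lambda<\lambda(Z)$. The classes $W_1\setminus W_2$, $W_2$, $\emptyset$ then contradict safety.

Pairwise intersecting subtrees of a tree have a common node. So there is a node $c$ such that every side avoiding $c$ is light. If $c$ has degree at most 2 and holds no piece outside $Z$, place $Z$ at $c$.

Otherwise the branches at $c$ divide $Z$ into at most three classes. By safety, some branch $S$ has $\lambda(Z\cap S)\ge\lambda(Z)$, so the complement of $S$ is light. Subdivide the edge from $c$ into $S$, and place $Z$ at the new node. ■

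**LEMMA 2** *A narrow group $R$ with more than $9^k$ pieces contains a narrow safe group with at least two pieces.*

*Proof* An unsafe group splits into at most three groups with smaller $\lambda$, and a group with $\lambda=0$ is safe. Hence $R$ splits into at most $3^{2k}$ safe groups. One of them, $Z_0$, has at least two pieces. Let $Z$ minimize $\lambda$ among groups with $Z_0\subseteq Z\subseteq R$.

Suppose that $Z$ has a division into $Z_1,Z_2,Z_3$, all with $\lambda(Z_i)<\lambda(Z)$. Since $Z_0$ is safe, $\lambda(Z_0\cap Z_i)\ge\lambda(Z_0)$ for some $i$. By (1), $\lambda(Z_0\cup Z_i)\le\lambda(Z_i)<\lambda(Z)$, a contradiction. Thus $Z$ is safe.

For every node $X$ of the tree that assembles $R$, minimality gives $\lambda(X\cup Z)\ge\lambda(Z)$. By (1), $\lambda(X\cap Z)\le\lambda(X)\le2k$. Restricting the tree to $Z$ shows that $Z$ is narrow. ■

A *segment* is a subtree of a layout that is joined to the rest by at most two edges. It has $\lambda\le2k$.

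**LEMMA 3** *In any layout:*

1. *Any $p\ge1$ nodes are contained in a set of at most $2p$ nodes whose removal leaves at most $4p$ components, all of them segments.*
2. *Let $R$ be a group and $\sigma$ a segment. If every variable of $\partial R$ occurs outside $\sigma$, then $R\cap\sigma$ is empty or narrow.*

*Proof* For part 1, add the branching nodes of the subtree spanned by the given nodes. This gives at most $2p-1$ nodes. Their removal leaves at most $1+2(2p-1)$ components. A component with three outgoing edges would contain another branching node.

For part 2, the hypothesis gives $\partial(R\cap\sigma')\subseteq\partial\sigma'$ for every segment $\sigma'\subseteq\sigma$. It is therefore enough to split $\sigma$ recursively into segments. Consider a segment with at least two nodes. If it has two outgoing edges at different nodes, cut an edge between these nodes. If both are at the same node, that node has degree 3 and holds no piece, so discard it. If there are fewer than two outgoing edges, cut any edge. ■

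## 3. CONSISTENT FACTORING

Safe merges keep the dimensionality low, but they do not make different queries agree. To obtain agreement, we permit merges only inside regions that grow according to a shared random order.

### 3.1. Cores and Cells

For a vertex set $P$, let $N(P)$ be its set of neighbors outside $P$, and let $N[P]=P\cup N(P)$.

Let $I$ and $W$ be disjoint vertex sets of a graph. A set $D$ is *$(I,W)$-admissible* if $I\subseteq D\subseteq I\cup W$ and every component of $D$ meets $I$. It is *$(I,W)$-closed* if, in addition, every admissible proper superset has more neighbors. Every admissible set lies in a closed set with no more neighbors.

We use the bound on important separators [6, 14; see 7, Chapter 8] in the following form.

**FACT** *At most $4^p$ $(I,W)$-closed sets have at most $p$ neighbors. They can be listed in time $4^p$ times a polynomial.*

To recover the usual form, add a sink adjacent to every vertex outside $I\cup W$. The sets $N(D)$ are then exactly the important separators between $I$ and the sink.

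Let $G_P$ be the graph on $N[P]$ formed by the edges of $G$ that have an end in $P$. The *core* of $P$ consists of the vertices of $P$ that are neighbors, in $G_P$, of some $(I,P)$-closed set with $I\subseteq N(P)$. It depends only on $P$ and $G_P$.

**LEMMA 4** *If $|N(P)|=p$, then $|\mathrm{core}(P)|\le p\,8^p$. Moreover, let $\Gamma$ be a subgraph of $G$ containing $G_P$, and let $D$ be $(I,W)$-closed in $\Gamma$ with $P\subseteq W$. Then $N_\Gamma(D)\cap P\subseteq\mathrm{core}(P)$.*

*Proof* For each of the $2^p$ subsets of $N(P)$, the largest admissible set in $G_P$ has all its neighbors in $N(P)$. Hence every closed set has at most $p$ neighbors, and the Fact gives the size bound.

For the second statement, put $I'=D\cap N(P)$ and $D'=D\cap N[P]$. Every path in $D$ from $P$ to $I$ leaves $P$ through $I'$, so $D'$ is $(I',P)$-admissible in $G_P$. Let $D''\supseteq D'$ be another such set. Then $D\cup D''$ is $(I,W)$-admissible in $\Gamma$, and

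$$N_\Gamma(D\cup D'')=N_{G_P}(D'')\cup E,\qquad E=N_{\Gamma-P}(D\setminus P).$$

The set $E$ avoids $P$. Outside $P$, every neighbor of $D'$ in $G_P$ remains a neighbor of $D''$. Therefore

$$|N_\Gamma(D\cup D'')|-|N_\Gamma(D)|\le|N_{G_P}(D'')|-|N_{G_P}(D')|.$$

The left side is positive if $D''\ne D'$. So $D'$ is closed in $G_P$. It has the same neighbors in $P$ as $D$. ■

The seed gives each variable an independent uniform *release time* in $[0,1]$, the same for all queries. At time $t$:

- a *protrusion* is a connected nonempty set of released variables with at most $2k$ neighbors in $G$;
- a variable is *dead* if it lies in $P\setminus\mathrm{core}(P)$ for some protrusion $P$, and is *live* otherwise;
- a *cell* is a connected component of the dead variables.

Protrusions persist as time passes, so dead variables stay dead. At the end, $V(A)$ is a protrusion with an empty core, and hence is the only cell. Put $z=2k\,8^{2k}$.

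**LEMMA 5** *At any time, a protrusion contains at most $z$ live variables, and a variable lies in at most $4^{2k}$ inclusion-maximal protrusions. All neighbors of a maximal protrusion $B$ are live. In particular, every cell that meets $B$ lies inside $B$.*

*Proof* The first statement follows from Lemma 4. Let $W$ be the set of released variables. For each $y\in B$, maximality implies that $B$ is $(\{y\},W\setminus\{y\})$-closed. The Fact gives the second statement.

Let $v\in N(B)$, and let $P$ be any protrusion containing $v$. By maximality $B\not\subseteq P$, so we can choose $y\in B\setminus P$. Lemma 4 then gives $v\in\mathrm{core}(P)$. Thus $v$ is live. ■

### 3.2. The Consistent-Factoring Algorithm

Let $F(C)$ be the set of factors of $A$ whose scopes meet $C$. Scopes are cliques, so these sets are disjoint for distinct cells. Below, "first" refers to the lexicographic order on sets of factor names. A narrow group is always assembled by recursively taking its first split into two narrow groups.

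1. Make every factor a piece.
2. Release the variables in order. After each release, do the following for every new cell $C$: while $F(C)$ contains a narrow safe group with at least two pieces, assemble the first such group and make it one piece.
3. Assemble the remaining pieces of $A$ as a narrow group.

Each piece other than $q$ is always a single factor or lies in $F(C)$ for a current cell $C$. By Lemma 1, a layout exists throughout. Step 3 is possible by Lemma 3, applied to $R=A$ and the segment obtained by deleting the leaf of $q$.

**LEMMA 6** *After a cell $C$ has been processed, $F(C)$ has at most $6\cdot9^k(|N(C)|+1)$ pieces.*

*Proof* We have $\partial F(C)\subseteq N(C)\cup Q$. In a current layout, mark the node of $q$. For each variable of $N(C)$, also mark a node at which it occurs. This marks $p\le|N(C)|+1$ nodes.

By Lemma 3, $F(C)$ consists of at most $2p$ pieces and at most $4p$ narrow groups. Each of these groups has at most $9^k$ pieces, since otherwise Lemma 2 would allow another merge. ■

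In particular, step 3 starts with at most $6\cdot9^k$ pieces.

**LEMMA 7** *Just before they are processed, the cells created by one release contain $2^{O(k)}\Delta^2$ pieces in total. The release therefore causes $2^{O(k)}\Delta^2$ steps.*

*Proof* Let $u$ be the released variable. A new cell contains a newly dead variable, whose death is due to a protrusion containing $u$. By Lemma 5, the cell lies in one of at most $4^{2k}$ maximal protrusions $B$ that contain $u$. We count the pieces in $F(B)$. For the rest of the proof, "live" and "cell" refer to the moment before the release.

In the initial layout, mark a node containing each variable of $N(B)\cup\{u\}$, and apply part 1 of Lemma 3. Let $U$ consist of the variables at the removed nodes and on the boundaries of the segments. Then $|U|=O(k^2)$ and $U\supseteq N(B)\cup\{u\}$.

The variables of a component of $B\setminus U$ occur in only one segment, and its neighbors lie on the boundary of that segment. Thus each component was already a protrusion before the release. Each has a neighbor in $U$, and a factor meets at most one of them, so there are at most $\Delta|U|$ components. By Lemma 5, the number of live variables in $N[B]$ is at most

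$$a=|U|(1+\Delta z)=2^{O(k)}\Delta.$$

At most $\Delta a$ factors of $F(B)$ meet no cell. Every other factor of $F(B)$ belongs to $F(C)$ for a cell $C\subseteq B$. Each such cell has a neighbor, and all its neighbors are live variables of $N[B]$. A live variable is adjacent to at most $\Delta$ cells. Hence $\sum_C(|N(C)|+1)\le2\Delta a$, and Lemma 6 gives the bound on pieces. Each step reduces the number of pieces by one. ■

**THEOREM 1** *For every seed and every query of width at most $k$, degree at most $\Delta$ and at most $n$ factors, consistent factoring returns a factoring of dimensionality at most $3k$. It runs in time $2^{O(k^2+k\Delta)}n^{O(1)}$.*

*Proof* Only narrow groups are assembled, which proves the bound on dimensionality.

If $P\subseteq B$, Lemma 4 with $\Gamma=G_B$ gives $\mathrm{core}(B)\cap P\subseteq\mathrm{core}(P)$. So maximal protrusions suffice to identify the dead variables. By the Fact, these protrusions and their cores can be found in time $2^{O(k)}n^{O(1)}$.

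A new cell has $m=2^{O(k)}\Delta^2$ pieces, each with at most $2k$ boundary variables. Since $G$ is connected, a nonempty group $Z$ is determined by $\partial Z$ and by which factors meeting $\partial Z$ belong to $Z$. The groups with $\lambda\le2k$ can therefore be listed by trying $(2km+1)^{2k}2^{2k\Delta}=2^{O(k^2+k\Delta)}$ possibilities. Narrowness is decided by dynamic programming over this list, and safety by examining its triples. ■

### 3.3. Reuse between Queries

Let $(A,Q)$ and $(A',Q')$ be two queries, with graphs $G,G'$ and boundary operators $\partial,\partial'$. Let $X\subseteq A\cap A'$. Its *seam* is $Y=\partial X\cup\partial'X$, and the variables of $V(X)\setminus Y$ are *interior*. Let $H$ be the graph formed by the scopes of $X$. An interior variable has the same incident edges in $H$, $G$ and $G'$.

Call an interior variable $u$ *exposed* if, at its release, some set $E$ satisfies all of the following:

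- $E$ is connected in $H$ and has at most $4k$ neighbors there;
- $E$ contains $u$ and a variable of $Y$;
- every variable of $E$ is released or lies in $Y$.

**LEMMA 8** *Run the algorithm on both queries with the same $k$ and the same seed. If $u$ is interior and not exposed, every table formed for $(A,Q)$ at the release of $u$ is also formed for $(A',Q')$. The expected number of exposed variables is at most $2^{O(k)}|Y|\log n$.*

*Proof* Let $u$ be released at time $t$, and let $B\ni u$ be a maximal protrusion of $G$ at that time.

Suppose that a protrusion $P$ of either graph meets $Y$. Every component of $H[P\cap V(X)]$ then meets $Y$, since a component of interior variables would be all of $P$. Each such component has at most $2k$ neighbors in $H$. We draw three consequences.

First, $B$ avoids $Y$, since otherwise its component containing $u$ would expose $u$. Thus $B$ consists of interior variables.

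Second, no protrusion of either graph at time $t$ meets both $Y$ and $N[B]$. Otherwise the union of $B$ with one of its components would expose $u$. Hence, up to time $t$, every protrusion that meets $N[B]$ consists of interior variables. It is a protrusion of both graphs and has the same core in both. The variables of $N[B]$ therefore have the same status in both runs up to time $t$. Since $N(B)$ is live, the cells inside $B$ coincide at all these times.

Third, every $y\in Y\cap N(B)$ occurs in a factor of $X\setminus F(B)$. Otherwise all neighbors of $B\cup\{y\}$ in $H$ would lie in $N(B)$, and this set would expose $u$. It follows that

$$\partial Z=\partial'Z=V(Z)\cap V(X\setminus Z)\qquad\text{for all }Z\subseteq F(B).$$

The work done in a cell depends only on its pieces and on these boundaries. By induction on time, both runs form the same tables inside $B$ up to time $t$. Every cell created by the release of $u$ lies in such a $B$, which proves the first statement.

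For the second statement, condition on the order of the interior variables released so far. Let $W$ consist of these variables and $Y$, and suppose that $m$ interior variables remain. Suppose that the next one, $u$, is exposed by a set $E$ containing $y\in Y$. The component of $H[E\setminus\{u\}]$ containing $y$ has at most $4k+1$ neighbors, one of which is $u$. Extend it to a $(\{y\},W\setminus\{y\})$-closed set with no more neighbors. Since $u\notin W$, it remains a neighbor.

By the Fact, at most $|Y|(4k+1)4^{4k+1}$ of the $m$ equally likely choices of $u$ are exposed. Summing over $m\le kn$ gives the bound. ■

**THEOREM 2** *Let all queries have width at most $k$, degree at most $\Delta$ and at most $n$ factors. Suppose that the factors of the current query are partitioned, independently of the seed, into $X_1,\ldots,X_m$. Each $X_i$ is either a subset of an earlier query, with seam $Y_i$, or a single factor, with scope $Y_i$. Then the expected number of steps not found in the cache is at most*

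$$2^{O(k)}\Delta^2\Bigl(1+\sum_i|Y_i|\Bigr)\log n.$$

*Proof* Every variable lies in some $Y_i$ or is interior to some $X_i$. By Lemma 8, step 2 creates new tables only at releases of exposed variables and of variables in the sets $Y_i$. Lemma 7 bounds the number of steps at each such release. Step 3 adds at most $6\cdot9^k$ steps. ■

### 3.4. Comparison with the Best Schedule

**THEOREM 3** *Fix a sequence of queries, each of width at most $k$, degree at most $\Delta$ and at most $n$ factors, over variables with at most $d$ values. The expected cost of consistent factoring on this sequence is at most*

$$2^{O(k)}\,d^{3k}\,\Delta^2\,\log n\cdot\mathrm{OPT}.$$

*Proof* A repeated query costs nothing, so assume that the queries are distinct. Fix an optimal schedule. Call one of its steps *new* for a query if it occurs in that query's derivation and in no earlier derivation. Each step is new at most once. For each query $(A,Q)$ we choose a partition for Theorem 2.

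Suppose first that the step producing the answer is not new. Then the table $(A,Q)$ occurs in an earlier derivation. Use $A$ as the only part. By (3), its seam lies in $Q$, so $1+|Y_1|\le k+1$. Charge this amount to the step producing the answer. Distinct queries charge distinct steps.

Otherwise the new steps form a subtree at the root of the derivation. Consider their operands that are not themselves produced by new steps. The factor sets of these operands partition $A$. Each operand is a single factor or a table $(X,Y)$ of an earlier derivation. In the latter case, (3) applied to both derivations shows that the seam of $X$ lies in $Y$. Hence

$$1+\sum_i|Y_i|\le\sum_{g\text{ new}}(1+2\dim g)\le2\sum_{g\text{ new}}\mathrm{cost}(g).$$

Over all queries, the quantities $1+\sum_i|Y_i|$ therefore add up to at most $(k+3)\,\mathrm{OPT}$. Apply Theorem 2, and note that each executed step costs at most $d^{3k}$. ■

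We may also run each query with $k$ equal to its own width, if that is known. Every query then has dimensionality at most three times its own minimum. Theorem 3 continues to hold: apply it to the queries of each width separately, and add the resulting geometric series.

## 4. THE TRADEOFF BETWEEN FACTORING AND CACHING

### 4.1. Dimensionality vs. Reuse

Let $k\ge2$, $w=k-1$ and $N\ge6w$. A *chain query* has variables $x_1,\ldots,x_N$, each with $d$ values, and has $Q=\emptyset$. It contains a fixed transition factor on every $k$ consecutive variables. For each $i$, it also contains one *evidence factor* on $x_i$, chosen from $e_{i,0},e_{i,1},\ldots$. It asks for the probability of an observation sequence in a hidden Markov model of order $w$. It has at most $2N$ factors, degree at most $k+1$, and width $k$.

Consider any binary tree over the factors of a chain query. The *weight* of a node is its number of evidence factors. A node with children $X_1,X_2$ is *wide* if $|\partial X_1\cup\partial X_2|\ge3w$.

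**LEMMA 9** *At most $36w^2\,2^r(h+1)^2$ evidence leaves have depth at most $h$ and at most $r$ wide ancestors.*

*Proof* Call the evidence factors at the first $3w$ and the last $3w$ positions *end factors*. Call a node *big* if its weight is at least $3w$.

We first show that a node $X$ with no end factor and two big children $X_1,X_2$ is wide. Suppose that $U=\partial X_1\cup\partial X_2$ has fewer than $3w$ variables. Color each variable outside $U$ with 1, 2 or 3, according as all its factors lie in $X_1$, in $X_2$, or outside $X$. Colors 1 and 2 both occur, and the first and last colored variables have color 3. So the color changes at least three times along the chain. Variables of different colors are not adjacent, so each change passes over at least $w$ members of $U$. This gives $|U|\ge3w$, a contradiction.

At most $6w(h+1)$ nodes of depth at most $h$ contain an end factor. Each is an end factor itself or has at most one child without end factors. Below such a child, the big nodes form a tree that branches only at wide nodes. At most $2^r(h+1)$ of them have depth at most $h$ and at most $r$ wide ancestors. Their children that are not big contain at most $6w\,2^r(h+1)$ evidence leaves. The same bound holds if the child itself is not big. Multiplying the two counts proves the lemma. ■

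**THEOREM 4** *Let $k\ge2$, and let $N$ be a power of two that is sufficiently large in terms of $k$. There is a sequence of $N$ chain queries on which consistent factoring executes $2^{O(k)}N\log N$ steps in expectation, while every schedule whose steps all have dimension below $3k-3$ contains $\Omega(N^{3/2}/k^2)$ steps.*

*Proof* Start with all factors $e_{i,0}$. Change them one at a time to $e_{i,1}$, and ask a query after each change. Take the positions in bit-reversal order, as in [18]. The first query takes fewer than $2N$ steps. Each later query consists of one new factor and a part of the previous query with a one-variable seam. Theorem 2 gives the upper bound.

Now take a schedule of dimensionality below $3w$, and suppress the one-operand steps in its derivations. By (3), no node is wide. Lemma 9 with $r=0$ shows that at least half the evidence leaves have depth $\Omega(\sqrt N/w)$. The sum of their depths is at most the sum of the weights of the inner nodes. Thus, in each derivation, these weights add up to $\Omega(N^{3/2}/w)$.

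An inner node $X$ of weight $\omega\ge1$ contains the evidence factors of at least $\omega/(6w)$ consecutive positions. This is trivial for $\omega\le6w$. Otherwise, since $\lambda(X)<3w$, more than $\omega/2$ variables have all their factors in $X$. They form at most $3w$ runs, because consecutive runs are separated by a variable of $\partial X$.

An interval of $\ell$ positions contains an aligned dyadic interval of length at least $\ell/4$. In bit-reversal order, it is therefore changed at least once in every $4N/\ell$ queries, and it never returns to an earlier state. Hence a step of weight $\omega$ occurs in at most $24wN/\omega$ derivations.

So each step contributes at most $24wN$ to the total weight of all derivations. That total is $\Omega(N^{5/2}/w)$, and the bound follows. ■

### 4.2. Memoryless Rules vs. Schedules

**THEOREM 5** *Every randomized memoryless rule has competitive ratio*

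1. *at least $\frac15d^{3k-4}\log_2N$ on chain queries, for $k,d\ge2$ and all $N$ sufficiently large in terms of $k$ and $d$;*
2. *at least $\Delta/6$ on queries of width 1 and degree $\Delta$ over one binary variable, for every even $\Delta\ge4$.*

*Proof* In each part we draw a sequence at random and bound the expected cost for an arbitrary seed. The bound on OPT holds for every outcome, so some fixed sequence attains the ratio.

For part 1, choose the evidence at every position uniformly from $L$ values, and choose a position $i$ uniformly. Ask $L$ queries, cycling the evidence at $i$ through all its values. Each query is independent of $i$. In each query, every table containing the evidence factor at $i$ is absent from the cache.

Apply Lemma 9 with $r=\lfloor\frac12\log_2N\rfloor$ and $h=\lceil\frac12d^{3w}\log_2N\rceil$. For large $N$, at least half the evidence leaves have more than $r$ wide ancestors or depth greater than $h$. In either case their ancestors cost at least $\frac12d^{3w}\log_2N$. The expected total cost is thus at least $\frac14Ld^{3w}\log_2N$.

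A schedule can combine all the other factors once, into a table over $x_i$, and then pay $d$ per query. Hence $\mathrm{OPT}\le Ld+c$, where $c$ does not depend on $L$. Taking $L$ large proves part 1, since $3w-1=3k-4$.

For part 2, let $b=\Delta/2$. Divide $b^2$ factors on one binary variable uniformly at random into $b$ blocks of size $b$. For each pair of blocks, ask the query consisting of their union, with $Q=\emptyset$. Combining each block first gives $\mathrm{OPT}\le6\binom b2$.

Given the factors of a query, their division into two blocks is uniform. Each of the $2b-1$ inner nodes of its factoring therefore meets both blocks with probability at least $b/(2b-1)$. Such a node costs 2 and occurs in no other query. The expected total cost is at least $2b\binom b2$, and the ratio is at least $b/3$. ■

### 4.3. Discussion

Our cost is the numeric computation, as in [13]. Equivalently, it measures the size of the shared arithmetic computation, which can be evaluated again whenever the entries of the factors change. The time to find the factorings is separate, and we have not tried to minimize it. The constants hidden in $2^{O(k)}$ are large, and we make no claim about practical performance.

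Theorem 4 applies to all schedules. Theorem 5 applies only to memoryless rules. We do not know whether a strategy that inspects its cache can avoid the factor $d^{3k}$ or the dependence on $\Delta$. For memoryless rules, the exponent of $\Delta$ lies between 1 and 2.

## 5. CONCLUSIONS

For queries of bounded width, degree and domain size, dynamic factoring and effective caching are compatible. One shared random order of the variables makes independently chosen factorings agree, except near the seams of their common parts. The resulting cost is within a logarithmic factor of the best computation for the whole sequence, and no memoryless rule does asymptotically better. The price is a threefold increase in dimensionality, and in the worst case even a schedule that knows the future must pay it to obtain comparable reuse.
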